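# On the Role of Stable Ranks in Lazy Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiev, Franken, Mukherjee and Arvanitidis [1] proposed initializing a deep neural network (DNN) with random weights of prescribed stable rank and spectral norm, and asked why this alone might help training. Their limiting kernels see these two numbers only through the Frobenius norm. We fix the Frobenius norms and show that the stable rank then takes over the role of the width. For width $N$, smallest stable rank $r$ and otherwise arbitrary singular values, the Hessian of the net has norm of exact order $r^{-1/2}+\sqrt{\log N/N}$. A wide net therefore becomes linear in its parameters if and only if $r\to\infty$. For the sampler of [1] with bounded stable ranks we determine the infinite-width training dynamics at every depth. This limit learns features in the Neural Tangent Kernel (NTK) parametrization. As a consequence, changing only the singular values at initialization can lower the sample complexity from $\Omega(d^k)$ to $O(d)$, for any $k$.

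## 1. Introduction

**Stable rank initialization**

The random DNN model of [1] draws each layer with Haar distributed singular vectors, spectral norm $s_l$ and stable rank $r_l$. Experiments in [1] indicate that the choice of $r_l$ at initialization affects convergence and generalization, and an explanation is left open. The kernels computed there cannot tell this effect from a change of scale, because they depend only on $s_l^2r_l=\|W^l\|_F^2$. This suggests holding the scale fixed.

**Question 1:** *At fixed Frobenius norms, how small can the stable ranks be before a wide net stops training like a kernel method?*

**Question 2:** *Past that point, what does training converge to, and is anything learned better?*

**In this work** we answer both questions for smooth sigmoidal activations. On Question 1:

- We bound the Hessian from above and below, up to constant factors, for all choices of singular values (Theorem 3.1). The smallest stable rank is the only feature of the spectra that matters.
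- The NTK is therefore frozen during plain or constrained training as soon as the stable ranks diverge, however slowly (Corollary 3.2).

On Question 2:

- We identify the large width limit of gradient flow (Theorem 4.1). Every layer of bounded stable rank contributes one trainable scalar feature. The limiting NTK is random and moves (Proposition 4.2).
- At bounded stable rank, a two-phase gradient method learns a class of single-index targets from $O(d)$ samples. At diverging stable rank the same method needs $\Omega(d^k)$ samples (Theorem 5.1).

**Earlier work and some open questions**

Constancy of the NTK was discovered in [2]. Liu, Zhu and Belkin [3] explained it by a Hessian bound $\tilde O(N^{-1/2})$ for Gaussian weights; see [4] for refinements and [5] for orthogonal weights. Such bounds multiply operator norms, which in our model are of order $\sqrt{N/r}$. Already for three layers the estimate of [3] contains a term of order $\sqrt N/r$, so it says nothing for $r\le\sqrt N$. A link between low initial rank and feature learning was found in [6], by simulating recurrent nets and analyzing two-layer linear nets.

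The closest relatives of Theorem 4.1 concern architectures with a narrow layer. These are compositions of Gaussian processes at initialization [7], and their NTK is not constant [3]. Littwin et al. [8] derived the training dynamics for one bottleneck followed by one hidden layer, and left deeper nets open. Our equations have the same form as theirs. Here, however, no layer is narrow, the depth is arbitrary, and the bottlenecks arise from the spectrum and run in parallel with the bulk of each matrix.

The schedule in Theorem 5.1 comes from work on feature learning after one gradient step [9, 10]. The resulting model resembles the tied-weight net of [11], and the lower bound uses the usual dimension argument for linear methods [12].

We do not treat ReLU or growing depth. It also remains open whether plain gradient flow achieves the separation, and which bounded stable rank is best for a given task.

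## 2. Background

We write $\|\cdot\|$ for Euclidean and spectral norms, $\odot$ for the coordinatewise product, and $\operatorname{srank}(A)=\|A\|_F^2/\|A\|^2$. Fix $L\ge3$. The net has input $x\in\mathbb R^d$, hidden widths $N\ge d$ and scalar output:

$$z^1=W^1x+b^1,\qquad h^l=\varphi(z^l),\qquad z^l=N^{-1/2}W^lh^{l-1}+b^l\quad(2\le l\le L),\qquad f_\theta(x)=z^L.$$

The vector $\theta$ collects all weights and biases, and $\nabla$ is the gradient in $\theta$. Throughout, $\varphi$ is smooth, $\varphi'>0$, and $\varphi$ and each of its derivatives are bounded. An example is $\tanh$.

**The random model.** At the initial point $\theta_0$ the layers are independent, and the biases are i.i.d. $\mathcal N(0,\sigma_b^2)$, independent of the weights. Here $\sigma,\sigma_b>0$ are fixed. For $2\le l\le L-1$,

$$M^l:=N^{-1/2}W^l=U^l\Sigma^l(V^l)^\top,\qquad \|\Sigma^l\|_F^2=\sigma^2N,$$

where $U^l,V^l$ are independent Haar orthogonal matrices and $\Sigma^l\ge0$ is diagonal with its largest entry first. Each weight then has variance $\sigma^2$. In the notation of [1] this is $s_l^2r_l=\sigma^2N^2$, the scaling that gives nontrivial kernels. We put

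$$r_l=\operatorname{srank}(W^l),\qquad r=\min_{2\le l\le L-1}r_l,\qquad\text{so that}\quad\|M^l\|=\sigma\sqrt{N/r_l}.$$

Let $u^l,v^l$ be the first columns of $U^l,V^l$. The last layer is $M^L:=N^{-1/2}W^L=\sigma(v^L)^\top$ with $v^L$ a uniform unit vector. The first is $W^1=\sqrt N\,U^1\binom S0$ with $U^1$ Haar and $S\in\mathbb R^{d\times d}$.

By *arbitrary spectra* we mean any deterministic $\Sigma^l$ as above. By *the sampler* we mean [1, Algorithm 1]. It makes the diagonal of $\Sigma^l$ proportional to $(1,s)$, where $s$ is uniform on the part of the sphere of radius $\sqrt{r_l-1}$ that lies in $[0,1]^{N-1}$.

**Training.** The loss is $\mathcal L=\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2$ and the NTK is $\langle\nabla f_\theta(x),\nabla f_\theta(x')\rangle$. Both plain gradient flow and the constrained flow of [1, Section 6] have the form $\dot\theta=-\Pi_t\nabla\mathcal L$ with orthogonal projections $\Pi_t$. Then $\|\dot\theta\|^2=-\frac d{dt}\mathcal L$, and hence

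$$\|\theta_t-\theta_0\|\le\sqrt{t\,\mathcal L(\theta_0)}.\tag{1}$$

## 3. Stable rank as the effective width

Fix an input $x$ and define

$$\mathcal D(R)=\sup_{\|\vartheta\|\le R}\|\nabla f_{\theta_0+\vartheta}(x)-\nabla f_{\theta_0}(x)\|,\qquad \kappa=\frac1{\sqrt r}+\sqrt{\frac{\log N}N}.$$

**Theorem 3.1** (Distance from linearity, Section 7). *There are $c,C,N_0>0$, depending only on $L,\varphi,\sigma,\sigma_b$ and on bounds for $\|x\|$ and $\|S\|$, with the following property. For $N\ge N_0$, arbitrary spectra and $0<R\le1/\kappa$,*

$$\frac{cR}{\sqrt r}\le\big(\mathbb E\,\mathcal D(R)^2\big)^{1/2}\le CR\kappa,\qquad\quad c\kappa\le\big(\mathbb E\|\nabla^2f_{\theta_0}(x)\|^2\big)^{1/2}\le C\kappa.$$

*Moreover, $\mathbb E\|\nabla f_{\theta_0}(x)\|^2\le C$.*

Gaussian matrices have $r\approx N/4$. In that range the theorem gives the rate of [3] with the exact logarithm.

**Corollary 3.2** (Lazy training). *Let $N\to\infty$ with arbitrary spectra. Then $\mathcal D(R)\to0$ in $L^2$ for every fixed $R$ if and only if $r\to\infty$. In that case, for fixed data and on any fixed time interval, the NTK changes by $O_{\mathbb P}(\kappa)$ along plain or constrained gradient flow.*

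*Proof.* The equivalence is immediate from the theorem. Since $\varphi$ is bounded, $\mathbb E\mathcal L(\theta_0)=O(1)$. By (1) the flow stays in a ball of radius $O_{\mathbb P}(1)$. ∎

The reason for the upper bound is as follows. The perturbations that a parameter ball can cause in a hidden layer form a set of small Gaussian width. The next layer is independent of this set, so it cannot use its full operator norm there. The factor $\sqrt{N/r}$ is thus paid once, instead of once per layer.

## 4. Large width training at bounded stable rank

We now use the sampler, with $1/r_l\to\tau_l\in[0,1]$. We also let $S$ converge, and keep the same letter for its limit. Split off the top singular value:

$$M^l=\sigma\sqrt{N/r_l}\;u^l(v^l)^\top+B^l.$$

The scalar $\langle v^l,h^{l-1}\rangle$ enters each neuron of layer $l$ with a weight of order $r_l^{-1/2}$. Training moves $h^{l-1}$ by a vector whose norm is of order at least one. This suffices to change the scalar, and with it all of layer $l$.

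**The kernels.** We treat these scalars as extra inputs and write $p=(x,\xi)$ with $\xi=(\xi_2,\dots,\xi_{L-1})$. Put $\tau_L=0$ and define kernels in $(p,p')$ by

$$\begin{aligned}K_1&=\langle Sx,Sx'\rangle+\sigma_b^2,&K_l&=\sigma^2\big[(1-\tau_l)\Phi_{l-1}+\tau_l\xi_l\xi_l'\big]+\sigma_b^2,\\ P_1&=\langle x,x'\rangle+1,&P_l&=\sigma^2(1-\tau_l)\dot\Phi_{l-1}P_{l-1}+\Phi_{l-1}+1.\end{aligned}$$

Here $\Phi_l=\mathbb E[\varphi(Z(p))\varphi(Z(p'))]$ and $\dot\Phi_l=\mathbb E[\varphi'(Z(p))\varphi'(Z(p'))]$, where $Z$ is a centered Gaussian process with covariance $K_l$. Set

$$\Theta_l=\dot\Phi_{l-1}P_{l-1}\quad(2\le l<L),\qquad\Theta_L=P_L.$$

Let $G_2,\dots,G_L$ be independent centered Gaussian processes. The covariance of $G_l$ is $\Phi_{l-1}$ for $l<L$ and $K_L$ for $l=L$. Both $G_l$ and $\Theta_l$ involve only the variables $x,\xi_2,\dots,\xi_{l-1}$.

**The limit flow.** A tuple $F=(F_2,\dots,F_L)$ of smooth functions of these variables defines features and an output by

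$$\xi_l(x)=F_l\big(x,\xi_2(x),\dots,\xi_{l-1}(x)\big),\qquad p(x)=(x,\xi(x)),\qquad f(x)=F_L(p(x)).\tag{2}$$

The sensitivities of the output are $\pi_L=1$ and $\pi_l(x)=\sum_{m>l}\pi_m(x)\,\partial_{\xi_l}F_m(p(x))$. Consider the equation

$$\partial_tF_l=\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)\,\pi_l(x_i)\,\Theta_l\big(\,\cdot\,,p(x_i)\big),\qquad F_l|_{t=0}=G_l.\tag{3}$$

**Theorem 4.1** (Training limit, Section 8). *Equation (3) has a unique global solution. Fix $T$ and a finite set $\mathcal X$ of inputs containing the training inputs. Under plain gradient flow, as $N\to\infty$,*

$$f_{\theta_t}(x)\to f(x),\qquad\langle v^l,h^{l-1}(x)\rangle\to\xi_l(x),\qquad\tfrac1N\langle h^l(x),h^l(x')\rangle\to\Phi_l(p(x),p(x')),$$

$$\langle\nabla f_{\theta_t}(x),\nabla f_{\theta_t}(x')\rangle\to\sum_{l=2}^L\pi_l(x)\pi_l(x')\,\Theta_l(p(x),p(x')).$$

*The right sides are evaluated along (3). Convergence is in distribution in $C[0,T]$, jointly over layers and $x,x'\in\mathcal X$. The same limits hold after one gradient step, with (3) replaced by one Euler step.*

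If all $\tau_l=0$, then $F_L$ ignores $\xi$ and evolves by the usual NTK equation. A positive $\tau_l$ changes this.

**Proposition 4.2** (The NTK moves, Section 8). *Let $L=3$, $\tau_2>0$ and $n=1$. The limiting NTK at the training point is not deterministic, and its time derivative at $t=0$ is almost surely nonzero.*

When the widths grow together, the conclusions of [1, Propositions 6.1 and 6.2] thus require diverging stable ranks.

## 5. Effects on sample complexity

Let $L=3$ and let $x$ be uniform on $\{\pm1\}^d$, with $L^2$ norm $\|\cdot\|_{L^2(x)}$. Let $\mathcal Y_\Lambda$ be the class of targets

$$y(x)=\psi(\langle\mu,x\rangle),\qquad\text{where }\mu=\mathbb E[y(x)x]\text{ and }\psi:\mathbb R\to[-1,1]\text{ is }\Lambda\text{-Lipschitz}.$$

For instance, the conjunction $y_J=\prod_{j\in J}\frac{1+x_j}2$ with $|J|=k$ has $\mu=2^{-k}\mathbf 1_J$ and lies in $\mathcal Y_{2^k}$.

We take one gradient step of size $1$ in all parameters on $n$ samples. We then run gradient flow in the output layer for time $T$ on $n$ fresh samples. Call the result $\hat f$.

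**Theorem 5.1** (Separation, Section 9).

1. *Use the sampler with $r$ fixed. For every $\varepsilon>0$ and $\Lambda$ there are $A$ and $T$, independent of $d$, such that for $n\ge Ad$ and $y\in\mathcal Y_\Lambda$,*
$$\mathbb P\big(\|\hat f-y\|_{L^2(x)}\ge\varepsilon\big)\le\varepsilon$$
*once $N$ is large enough and $\|S\|$ is small enough. These last two thresholds may depend on $d,n,y$.*

2. *Use arbitrary spectra with $r\to\infty$. For every $S,T,n$ and $k\le d$,*
$$\liminf_{N\to\infty}\ \max_{|J|=k}\ \mathbb E\|\hat f-y_J\|_{L^2(x)}^2\ \ge\ 4^{-k}\left(1-\frac{2n+1}{\binom dk}\right).$$

The two cases share the architecture, the algorithm and the covariance of the initial weights. They differ only in the singular values of $W^2$.

## 6. Conclusions

At fixed Frobenius norms, the smallest stable rank determines how far a wide net is from its linearization. Diverging stable ranks give a kernel method. Under the sampler of [1], each layer of bounded stable rank keeps one learned feature at infinite width, and one such feature is enough to beat every fixed kernel on conjunctions. This is a provable benefit of stable rank initialization alone.

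## 7. Proof of the Hessian estimate

For a bounded set $\mathcal T\subset\mathbb R^N$ and a standard Gaussian vector $\gamma$, put

$$\rho(\mathcal T)=\sup_{t\in\mathcal T}\|t\|,\qquad w(\mathcal T)=\mathbb E_\gamma\sup_{t\in\mathcal T}|\langle\gamma,t\rangle|.$$

Both are subadditive under sums and unions, and $\rho\le2w$. The unit ball $\mathbb B$ has $w(\mathbb B)\le\sqrt N$. Below, $q\ge2$ is any fixed exponent, and $\lesssim$ hides constants depending on $q$ and on the quantities listed in Theorem 3.1. We use three classical facts.

- *Chevet's inequality* [13]. For an $N\times N$ standard Gaussian matrix $\Gamma$, one has $\mathbb E\rho(A\Gamma\mathcal T)\le\|A\|_F\rho(\mathcal T)+\|A\|w(\mathcal T)$. Also, the $L^q$ norm of any seminorm of $\Gamma$ is $\lesssim$ its mean.
- *Contraction* [13]. Coordinatewise 1-Lipschitz maps that vanish at $0$ increase $w$ by a factor of at most $2$. For independent signs $\epsilon_i$ and $|a_i|\le a_i'$, one has $\|\sum\epsilon_ia_i\|_{L^q}\le\|\sum\epsilon_ia_i'\|_{L^q}$.
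- *Majorizing measures* [14]. For finite $\mathcal T$ there are maps $t\mapsto t^{(j)}\in\mathcal T\cup\{0\}$, with at most $2^{2^j}$ values, such that $t^{(0)}=0$ and $\sum_{j\ge0}2^{j/2}\|t-t^{(j)}\|\le Cw(\mathcal T)$ for all $t$.

### 7.1. Two lemmas on Haar matrices

**Lemma 7.1.** *If $U$ is Haar and $A,\mathcal T$ are deterministic, then*

$$\|\rho(AU\mathcal T)\|_{L^q}\lesssim\frac{\|A\|_F\,\rho(\mathcal T)+\|A\|\,w(\mathcal T)}{\sqrt N},\qquad\|w(AU\mathcal T)\|_{L^q}\lesssim\frac{\|A\|_F\,w(\mathcal T)}{\sqrt N}.$$

*Proof.* We use the comparison argument of [15]. In the polar decomposition $\Gamma=U|\Gamma|$, the factor $U$ is Haar and independent of $|\Gamma|$. By invariance, $\mathbb E|\Gamma|=c_N\sqrt N\,I$. Since $\mathbb E\operatorname{tr}|\Gamma|^2=N^2$ and $\mathbb E\operatorname{tr}|\Gamma|^4\le3N^3$, Hölder's inequality gives $c_N\ge3^{-1/2}$.

Both quantities in the lemma are seminorms of $U$. By Jensen's inequality we may replace $U$ by $\Gamma/\sqrt N$, and it then suffices to bound their means. The first bound is Chevet's inequality. For the second, $\mathbb E\,w(A\Gamma\mathcal T)=\mathbb E\|A^\top\gamma\|\,w(\mathcal T)\le\|A\|_Fw(\mathcal T)$. ∎

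The next lemma adapts the chaining argument for product processes (see [16]) to the dependent coordinates of a Haar matrix.

**Lemma 7.2.** *Let $U$ be Haar and $\mathcal T$ deterministic, with $\rho=\rho(\mathcal T)$ and $w=w(\mathcal T)$. Let $\chi$ act coordinatewise by 1-Lipschitz functions that vanish at $0$. These may be random and depend on $U$. Then $\mathcal P=\{\chi(Us)\odot Ut:s,t\in\mathcal T\}$ satisfies*

$$\|w(\mathcal P)\|_{L^q}\lesssim\frac{\rho w}{\sqrt N}+\frac{w^2\sqrt{\log N}}N.$$

*Proof.* We may assume that $\mathcal T$ is finite. Put $X(t)=\sqrt N\,Ut$ and $Y(s)=\sqrt N\chi(Us)$, so that $Y(0)=0$ and $|Y_i(s)-Y_i(s')|\le|X_i(s-s')|$. Fix a set $I$ of $k\ge1$ coordinates and let $Z(s,t)=\sum_{i\in I}\epsilon_iY_i(s)X_i(t)$, with signs independent of everything else. We first prove

$$\Big\|\sup_{s,t\in\mathcal T}|Z(s,t)|\Big\|_{L^q}\lesssim\sqrt k\,\rho w+w^2.\tag{4}$$

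*Increments.* For a unit vector $e$, the vector $X(e)$ has the law of $\sqrt N\gamma/\|\gamma\|$. Jensen's inequality in $\|\gamma\|^2$ and Bernstein's inequality give, for all $q'\ge1$,

$$\Big\|\sum_{i\in I}\epsilon_iX_i(e)^2\Big\|_{L^{q'}}\le\Big\|\sum_{i\in I}\epsilon_i\gamma_i^2\Big\|_{L^{q'}}\le C\big(\sqrt{q'k}+q'\big).$$

Using $2|X_i(e)X_i(e')|\le X_i(e)^2+X_i(e')^2$ and contraction in the signs, we obtain

$$\|Z(s,t)-Z(s',t')\|_{L^{q'}}\le C\big(\sqrt{q'k}+q'\big)\,\rho\,\big(\|s-s'\|+\|t-t'\|\big).$$

*Coarse scales.* Choose $J$ with $2^J\le k<2^{J+1}$. At level $1\le j\le J$ there are at most $8^{2^j}$ links $Z(s^{(j)},t^{(j)})-Z(s^{(j-1)},t^{(j-1)})$. Apply Markov's inequality with $q'=q2^j$. For $u\ge16$, outside an event of probability $\sum_{j\ge1}(8u^{-q})^{2^j}\lesssim u^{-2q}$, every link has absolute value

$$\lesssim u\sqrt k\,\rho\,2^{j/2}\big(\|s^{(j)}-s^{(j-1)}\|+\|t^{(j)}-t^{(j-1)}\|\big).$$

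Summing over $j$ gives $\|\sup|Z(s^{(J)},t^{(J)})|\|_{L^q}\lesssim\sqrt k\rho w$.

*Fine scales.* The set $\mathcal T'=\{t-t^{(J)}\}$ has $\rho(\mathcal T')\lesssim w/\sqrt k$ and $w(\mathcal T')\le2w$. Write $X_I$ for the restriction of $X$ to $I$. By Cauchy–Schwarz,

$$|Z(s,t)-Z(s^{(J)},t^{(J)})|\le2\sup_{\mathcal T'}\|X_I\|\,\sup_{\mathcal T}\|X_I\|.$$

Apply Lemma 7.1 with $A$ the projection onto $I$. The two suprema have $L^{2q}$ norms $\lesssim w$ and $\lesssim\sqrt k\rho+w$, respectively. This proves (4).

Finally, write $\gamma_i=\epsilon_i\int_0^\infty\mathbf 1\{i\in I_u\}\,du$ with $I_u=\{i:|\gamma_i|>u\}$. Minkowski's inequality and (4) give

$$N\|w(\mathcal P)\|_{L^q}\lesssim\mathbb E\int_0^\infty\Big(\sqrt{|I_u|}\,\rho w+w^2\mathbf 1\{I_u\ne\emptyset\}\Big)du\lesssim\sqrt N\rho w+w^2\sqrt{\log N}.\qquad∎$$

### 7.2. Upper bounds

Evaluate the net at $\theta_0+\vartheta$ with $\|\vartheta\|\le R$. A dot denotes the derivative in a parameter direction $\omega$ with $\|\omega\|\le1$. For any quantity $a$ put $\Delta a=(a(\vartheta)-a(0))/R$. As $\vartheta$ and $\omega$ vary, let $H_l$ be the set of all $\Delta h^l$ and $\dot h^l$, and let $H_l'$ be the set of all $\Delta\dot h^l$. These sets depend only on the first $l$ layers. We claim that, for all $q$ and $l<L$,

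$$\|\rho(H_l)\|_{L^q}\lesssim\sqrt{N/r},\qquad\|w(H_l)\|_{L^q}\lesssim\sqrt N,\qquad\|w(H_l')\|_{L^q}\lesssim\kappa\sqrt N.\tag{5}$$

Suppose that (5) holds for $l-1$. With subscripts $W,b$ marking the components in layer $l$,

$$\begin{aligned}\Delta z^l&=M^l\Delta h^{l-1}+R^{-1}\big(N^{-1/2}\vartheta_Wh^{l-1}+\vartheta_b\big),\\ \dot z^l&=M^l\dot h^{l-1}+N^{-1/2}\big(\vartheta_W\dot h^{l-1}+\omega_Wh^{l-1}\big)+\omega_b,\\ \Delta\dot z^l&=M^l\Delta\dot h^{l-1}+N^{-1/2}\big(R^{-1}\vartheta_W\dot h^{l-1}+\omega_W\Delta h^{l-1}\big).\end{aligned}\tag{6}$$

Since $\varphi$ is bounded and $\mathbb B$ is rotation invariant, $\Delta z^l$ and $\dot z^l$ lie in $U^l\mathcal T$, where

$$\mathcal T=\Sigma^l(V^l)^\top H_{l-1}+\big(C+RN^{-1/2}\rho(H_{l-1})\big)\mathbb B.$$

This set is independent of $U^l$. Lemma 7.1 and $R\le\sqrt r\le\sqrt N$ give

$$\|\rho(\mathcal T)\|_{L^q}\lesssim\sqrt{N/r},\qquad\|w(\mathcal T)\|_{L^q}\lesssim\sqrt N.$$

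By (6), the vectors $\Delta\dot z^l$ form a set of width at most $w(M^lH'_{l-1})+2\rho(H_{l-1})$. By Lemma 7.1 this is $\lesssim\kappa\sqrt N$ in $L^q$. For $l=1$ the same statements hold with $\mathcal T=C\mathbb B$ and $\Delta\dot z^1=0$, which starts the induction.

Let $z_0$ be the initial value of $z^l$, and put $\chi(s)=(\varphi'(z_0+Rs)-\varphi'(z_0))/R$. Then

$$\dot h^l=\varphi'(z_0)\odot\dot z^l+R\,\chi(\Delta z^l)\odot\dot z^l,\qquad\Delta\dot h^l=\varphi'(z_0)\odot\Delta\dot z^l+\chi(\Delta z^l)\odot\dot z^l.$$

Apply Lemma 7.2 conditionally on $\mathcal T$, followed by Hölder's inequality. The products $\chi(\Delta z^l)\odot\dot z^l$ form a set whose width in $L^q$ is

$$\lesssim\sqrt{N/r}+\sqrt{\log N}=\kappa\sqrt N.$$

The other terms, and $\Delta h^l$, are handled by contraction. Since $R\kappa\le1$ and $\rho(H_l)\lesssim\rho(\mathcal T)$, this proves (5).

The identities (6) also hold for $l=L$. Lemma 7.1 with a one-row matrix $A$ shows that $\rho(M^LH)$ has $L^q$ norm $\lesssim w(H)/\sqrt N$ for any fixed set $H$. Hence $\|\sup|\dot z^L|\|_{L^q}\lesssim1$ and $\|\sup|\Delta\dot z^L|\|_{L^q}\lesssim\kappa$. The first supremum dominates $\|\nabla f_{\theta_0}(x)\|$ and the second equals $\mathcal D(R)/R$.

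### 7.3. Lower bounds

Let $Y,Y'$ be real random variables with second moments at most $K$ and with $\mathbb E(Y-Y')^4\le9(\mathbb E(Y-Y')^2)^2$. Then

$$\mathbb E\big(\varphi(Y)-\varphi(Y')\big)^2\ge c_K\,\mathbb E(Y-Y')^2.\tag{7}$$

Indeed, outside an event of probability $1/36$ both variables lie in a fixed interval, on which $\varphi'$ is bounded below. By Cauchy–Schwarz the exceptional event carries at most half of $\mathbb E(Y-Y')^2$.

Choose $l$ with $r_l=r$, put $v=v^l$, and let $\vartheta$ add $Rv$ to $b^{l-1}$. Tildes denote the perturbed activations. Since $\varphi'>0$ and $R\le\sqrt N$, for every $A$ we have

$$\langle v,\tilde h^{l-1}-h^{l-1}\rangle\ge c_AR\sum_iv_i^2\,\mathbf 1\big\{|z_i^{l-1}|\le A,\ \sqrt N|v_i|\le A\big\}.$$

The omitted part of $\sum_i v_i^2=1$ has mean $O(A^{-2})$. Put $a=\Sigma^l(V^l)^\top h^{l-1}$ and define $\tilde a$ likewise. Taking $A$ large, we find that with probability at least $1/2$,

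$$\|a\|\le C\sqrt N,\qquad cR\sqrt{N/r}\le\|\tilde a-a\|\le CR\sqrt{N/r}\le C\sqrt N.$$

Applying (7) to each neuron, in the randomness of $U^l$ and $b^l$, gives $\mathbb E\|\tilde h^l-h^l\|^2\ge cR^2N/r$.

For $j>l$ and a fixed vector $t$, the variable $(M^jt)_i$ has variance $\sigma^2\|t\|^2/N$. Its fourth moment is at most $9$ times its squared variance, with one factor $3$ from each Haar matrix. So (7) carries the lower bound to layer $L-1$. Since $\nabla_{W^L}f=h^{L-1}/\sqrt N$, we get $\mathbb E\mathcal D(R)^2\ge cR^2/r$.

For fixed $N$, the ratio $\mathcal D(R)/R$ converges boundedly to $\|\nabla^2f_{\theta_0}(x)\|$ as $R\to0$. This gives the upper bound $C\kappa$ and the lower bound $cr^{-1/2}$ for the Hessian.

For the remaining term, note that the Hessian block of $b^{L-1}$ is $\sigma\operatorname{diag}(v_i^L\varphi''(z_i^{L-1}))$. Each $z_i^{L-1}$ is a variable of bounded second moment plus an independent Gaussian bias, and $\varphi''\not\equiv0$. Hence $\mathbb P(|\varphi''(z_i^{L-1})|\ge c)\ge c$. With probability at least $c/2$, the set $I$ of such indices has at least $cN/2$ elements. The vector $v^L$ is independent of $I$, so on this event $\mathbb E[\max_{i\in I}(v_i^L)^2\mid I]\ge c'\log N/N$. This proves Theorem 3.1. ∎

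## 8. Proof of the large width limit

### 8.1. Preliminaries

Let $\psi\in\{\varphi,\varphi'\}$. By Gaussian integration by parts, $\mathbb E\psi(Z)\psi(Z')$ is a smooth function of the covariance of $(Z,Z')$, with bounded derivatives. So all kernels are smooth in $\xi,\xi',\tau,S$, and the $G_l$ have smooth paths. The $\Theta_l$ are bounded for inputs in $\mathcal X$.

For any smooth initial condition $F^0$, equation (3) is the gradient flow of $\mathcal L$ in the increments $F_l-F^0_l$, taken in the reproducing kernel Hilbert spaces (RKHS) of the $\Theta_l$. The gradient is Lipschitz on bounded sets. By the argument for (1) there is a unique global solution. It is bounded in $C^2$ on compact sets over finite times, and

$$|F_l-F_l^0|\le\big(t\,\mathcal L(F^0)\sup\Theta_l\big)^{1/2}.\tag{8}$$

Next we show that $\|B^l\|\le\sigma\log N$ with probability tending to one. This is automatic if $r_l\ge N/\log^2N$. Otherwise, recall that the sampler proposes $s_i=\sqrt{r_l-1}\,|\gamma_i|/\|\gamma\|$ and accepts if $\max_i s_i\le1$. The event $\|\gamma\|_\infty/\|\gamma\|\le\log N/\sqrt N$ has probability tending to one, and it implies both acceptance and the bound. From now on we condition on spectra that satisfy the bound.

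Write $X\prec a$ if $\|X\|_{L^q}\le C_{q,\delta}N^\delta a$ for all $q$ and all $\delta>0$. This relation is preserved under products and under maxima of polynomially many variables. If $v$ is a uniform unit vector independent of $t$ and $A$, and $\|t\|,\|A\|\prec1$, concentration on the sphere gives

$$\langle v,t\rangle\prec N^{-1/2},\qquad v^\top Av-N^{-1}\operatorname{tr}A\prec N^{-1/2}.\tag{9}$$

### 8.2. The net with its top singular values cut

Define a net with input $p=(x,\xi)$ by keeping the first and last layers and using, for $2\le l<L$,

$$z^l=\big(B^l+N^{-1/2}\vartheta_W\big)h^{l-1}+\sigma\sqrt{N/r_l}\;\xi_lu^l+b^l+\vartheta_b.$$

Its outputs are $g_l(p;\vartheta)=\langle v^l,h^{l-1}\rangle$ for $l<L$, and $g_L(p;\vartheta)=z^L$. Applying (2) to the tuple $g(\cdot;\vartheta)$ recovers the true net at $\theta_0+\vartheta$ exactly. By the chain rule,

$$\nabla f(x)=\sum_l\pi_l(x)\,\nabla g_l(p(x);\vartheta).\tag{10}$$

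**Lemma 8.1.** *The tuple $g(\cdot;0)$ converges in distribution to $G$, locally uniformly in $\xi$ together with all derivatives. Moreover, for every box $Q$ of values of $\xi$ and every $R$,*

$$\langle\nabla g_l(p;\vartheta),\nabla g_m(p';\vartheta')\rangle\to\mathbf 1_{\{l=m\}}\Theta_l(p,p'),\qquad\tfrac1N\langle h^l(p;\vartheta),h^l(p';\vartheta')\rangle\to\Phi_l(p,p')$$

*in probability in $C^1(Q\times Q)$, uniformly over $\|\vartheta\|,\|\vartheta'\|\le R$.*

*Proof.* In Steps 1–3 we take $\vartheta=0$, and $\partial^\alpha$ denotes any derivative in $\xi$.

*Step 1: a priori bounds.* For a fixed vector $t$, two applications of Lemma 7.1 give $\|(B^lt)_i\|_{L^q}\lesssim\|t\|/\sqrt N$. Layer $l$ is independent of $h^{l-1}$. By induction, the chain rule and Hölder's inequality, $\partial^\alpha z_i^l$ and $\partial^\alpha h_i^l$ are bounded in every $L^q$, uniformly in $i$, $N$ and $\xi\in Q$. Sobolev embedding extends these bounds to the suprema over $Q$.

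For $l<m$ let $\bar\delta^l=\partial g_m/\partial h^l$ and $\delta^l=\varphi'(z^l)\odot\bar\delta^l$. Then $\bar\delta^l=J^\top v^m$, where $J$ is a constant times a product of matrices $B^j$ and $\operatorname{diag}\varphi'(z^j)$ with $j<m$. So $J$ is independent of $v^m$, and $\|\partial^\alpha J\|\prec1$. By (9) and Sobolev embedding,

$$\sup_Q\|\partial^\alpha z^l\|_\infty\prec1,\qquad\sup_Q\|\partial^\alpha\bar\delta^l\|_\infty\prec N^{-1/2}.\tag{11}$$

The nonzero blocks of $\nabla g_m$ are

$$\delta^l,\qquad\delta^1x^\top,\qquad N^{-1/2}\delta^l(h^{l-1})^\top,\tag{12}$$

where for $m=L$ we include $l=L$ with $\delta^L=1$. Hence $\sup_Q\|\partial^\alpha\nabla g_m\|\prec1$.

*Step 2: the kernels.* Fix $p,p'$, and mark quantities at $p'$ with a prime. In this step the kernels are computed with the current values of $1/r_l$ and $S$, which is harmless by smoothness. Write $\approx$ for equality up to an error $\prec N^{-1/2}$.

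We have $z^l=U^la+b^l$ and $z^{l\prime}=U^la'+b^l$, with $a,a'$ independent of $U^l$. For $l\ge2$, the first coordinate of $a$ is $\sigma\sqrt{N/r_l}\,\xi_l$, and the others are those of $\Sigma^l(V^l)^\top h^{l-1}$. Assume inductively that $\langle h^{l-1},h^{l-1\prime}\rangle/N\approx\Phi_{l-1}$. Then (9) and polarization give $\langle a,a'\rangle/N+\sigma_b^2\approx K_l$. For $l=1$ this is an identity.

Two columns of $\sqrt N\,U^l$ can be obtained by Gram–Schmidt from two standard Gaussian vectors, and this moves each vector by $\prec1$. So $(z^l,z^{l\prime})$ is at Euclidean distance $\prec1$ from a pair of vectors whose coordinates are conditionally i.i.d. Gaussian pairs with covariance $\approx K_l$. Hoeffding's inequality gives

$$\tfrac1N\langle h^l,h^{l\prime}\rangle\approx\Phi_l,\qquad\tfrac1N\operatorname{tr}(D_lD_l')\approx\dot\Phi_l,\qquad\text{where }D_l=\operatorname{diag}\varphi'(z^l).$$

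Next consider the $N\times N$ matrices $\mathsf P_l=\nabla z^l(\nabla z^{l\prime})^\top$ and $\mathsf A_l=D_l\mathsf P_lD_l'$. They satisfy

$$\mathsf P_1=P_1I,\qquad\mathsf P_l=B^l\mathsf A_{l-1}(B^l)^\top+\big(\tfrac1N\langle h^{l-1},h^{l-1\prime}\rangle+1\big)I,$$

so their norms are $\prec1$. Apply (9) to a row of $U^l$ and then to the columns of $V^l$. This gives, for every $i$,

$$\big(B^l\mathsf A_{l-1}(B^l)^\top\big)_{ii}\approx\sigma^2(1-1/r_l)\,N^{-1}\operatorname{tr}\mathsf A_{l-1}.$$

By induction, every diagonal entry of $\mathsf P_l$ is $\approx P_l$, and therefore $N^{-1}\operatorname{tr}\mathsf A_l\approx\dot\Phi_lP_l$. No independence between $D_l$ and $\mathsf P_l$ is needed here, since $D_l$ is diagonal and bounded.

For $m<L$ we now have $\langle\nabla g_m,\nabla g_m'\rangle=(v^m)^\top\mathsf A_{m-1}v^m\approx\Theta_m$. For $m=L$, the factor $\sigma^2$ and the last layer's parameters give $P_L$. For $l<m$, the product $\langle\nabla g_l,\nabla g_m'\rangle$ has the form $\langle v^m,t\rangle$, with $t$ independent of $v^m$ and $\|t\|\prec1$. It is therefore $\approx0$.

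Each error $E(p,p')$ in the lemma is thus $\prec N^{-1/2}$ at every point, uniformly, and its derivatives are $\prec1$ by Step 1. For large $k$, Sobolev interpolation on $Q\times Q$ gives $\|E\|_{C^1}\le C\|E\|_{L^2}^{1/2}\|E\|_{H^k}^{1/2}\prec N^{-1/4}$.

*Step 3: the initial functions.* For $m<L$, Step 1 shows that $\mathbb E|\partial^\alpha g_m|^2=\mathbb E\|\partial^\alpha h^{m-1}\|^2/N$ is bounded. The same holds for $m=L$, up to the factor $\sigma$ and the bias. This gives tightness.

Condition on the layers below $m$, which determine $g_2,\dots,g_{m-1}$, and write $v^m=\gamma/\|\gamma\|$. By Step 2, the conditional finite-dimensional laws of $g_m$ converge in probability to those of $G_m$. So the joint limit is that of independent processes.

*Step 4: moving the parameters.* Let $\Delta a=a(\vartheta)-a(0)$ at fixed $p$. Let $|a|_2$ and $|a|_\infty$ be the suprema, over $Q$ and $\|\vartheta\|\le R$, of the corresponding norms of $a$ and its first $\xi$-derivatives. For $\psi\in\{\varphi,\varphi'\}$,

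$$\Delta z^l=B^l\Delta h^{l-1}+N^{-1/2}\vartheta_Wh^{l-1}+\vartheta_b,\qquad|\Delta\psi(z^l)|_2\le C\big(1+|z^l(0)|_\infty\big)|\Delta z^l|_2.$$

Starting from $|\Delta z^1|_2\le C$, induction and (11) give $|\Delta z^l|_2\prec1$ and $|\Delta\psi(z^l)|_2\prec1$. In the backward pass,

$$\begin{aligned}\Delta\delta^l&=\Delta\varphi'(z^l)\odot\bar\delta^l(0)+\varphi'(z^l)\odot\Delta\bar\delta^l,\\ \Delta\bar\delta^{l-1}&=\big(B^l+N^{-1/2}\vartheta_W\big)^\top\Delta\delta^l+N^{-1/2}\vartheta_W^\top\delta^l(0).\end{aligned}$$

Starting from $|\Delta\bar\delta^{m-1}|_2\le RN^{-1/2}$, downward induction and (11) give $|\Delta\delta^l|_2\prec N^{-1/2}$. By (12), $|\Delta\nabla g_m|_2\prec N^{-1/2}$. So the limits of Step 2 hold uniformly on the ball. ∎

### 8.3. The dynamics

*Proof of Theorem 4.1.* Fix $\eta>0$. By tightness, $g(\cdot;0)$ lies with probability at least $1-\eta$ in a compact set $\mathcal K$ of smooth tuples. We work on this event. Let

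$$R=\Big(T\sup_{\mathcal K}\mathcal L\Big)^{1/2},\qquad A=R\max_l(1+\sup\Theta_l)^{1/2}.$$

Choose $Q=\prod_l[-q_l,q_l]$ recursively, so that $q_l\ge A+|F_l^0(x,\xi)|$ whenever $F^0\in\mathcal K$, $x\in\mathcal X$ and $|\xi_j|\le q_j$ for $j<l$.

Let $F^N(t)=g(\cdot;\theta_t-\theta_0)$, and let $F(t)$ solve (3) from the same initial condition $g(\cdot;0)$. By (1), (8) and Lemma 8.1, with probability tending to one, both stay within $A$ of the initial condition on $Q$. By induction on $l$, the features (2) of both stay in $Q$.

Write $\mathcal V(F)$ for the right side of (3). By (10),

$$\partial_tF_l^N=\frac1n\sum_i\big(y_i-f(x_i)\big)\sum_m\pi_m(x_i)\big\langle\nabla g_l(\cdot),\nabla g_m(p(x_i))\big\rangle.$$

As long as $\|F^N-F\|_{C^1(Q)}\le1$, Lemma 8.1 shows that this equals $\mathcal V_l(F^N)+o_{\mathbb P}(1)$ in $C^1(Q)$, uniformly in time. Since $F$ is bounded in $C^2(Q)$, we also have

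$$\|\mathcal V(F^N)-\mathcal V(F)\|_{C^1(Q)}\le C\|F^N-F\|_{C^1(Q)}.$$

Gronwall's inequality gives $\sup_{t\le T}\|F^N-F\|_{C^1(Q)}\to0$ in probability. The same estimate shows that $F$ depends continuously on its initial condition. The stated limits now follow from Lemma 8.1, (10) and the continuous mapping theorem, on letting $\eta\to0$.

For one gradient step, (10) and Lemma 8.1 bound the length of the step $\vartheta$ when the initial condition is in $\mathcal K$. We take this bound as $R$ and apply Lemma 8.1 to $g(\cdot;\vartheta)-g(\cdot;0)=\int_0^1\langle\nabla g(\cdot;s\vartheta),\vartheta\rangle\,ds$. ∎

*Proof of Proposition 4.2.* Suppress the training input. Write $\xi=\xi_2$, $F=F_3$, $\beta=\Theta_2>0$ and $e=y-F(\xi)$. The limiting NTK is $\Theta_3(\xi,\xi)+\beta F'(\xi)^2$, and (3) reads

$$\dot\xi=e\beta F'(\xi),\qquad\partial_tF=e\,\Theta_3(\cdot,\xi).$$

The time derivative of the NTK is therefore

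$$2\beta\,e\,F'(\xi)\,\big[\,2\partial_1\Theta_3(\xi,\xi)+\beta F'(\xi)F''(\xi)\,\big].$$

We have $\Phi_2(\xi,\xi')=\mathbb E\,\varphi(b+u\xi)\varphi(b+u\xi')$ for independent nondegenerate Gaussians $b,u$. At $t=0$ and given $\xi$, the values $F^{(j)}(\xi)$, $j=0,1,2$, are jointly Gaussian with variances at least $\sigma^2\mathbb E[u^{2j}\varphi^{(j)}(b+u\xi)^2]>0$. So the NTK is not deterministic. Each factor of its derivative is a nonzero polynomial on the support of this Gaussian vector, and so it vanishes with probability zero. ∎

## 9. Proof of the separation

### 9.1. Bounded stable rank

Take $\mathcal X=\{\pm1\}^d$. The result of the second phase depends continuously on the output and on the Gram matrix $\langle h^2(x),h^2(x')\rangle/N$ after the first step. Apply Theorem 4.1 along sequences with $N\to\infty$ and $S\to0$. It then suffices to prove part 1 for the limit system with $S=0$, with failure probability $\varepsilon/2$.

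*The first step.* For $S=0$ the kernels $\Phi_1$ and $\dot\Phi_1$ are positive constants. So $G_2$ is a random constant $\xi_0$, and $G_3=G(\xi)$ does not depend on $x$. The law of $(\xi_0,G)$ does not depend on $d$. We condition on this pair, and the constants below may depend on it and on $\Lambda$.

Almost surely $G'(\xi_0)\ne0$. Since $G$ and $G'$ have bounded variance, $\sum_{j\in\mathbb Z}(1+j^2)^{-1}\sup_{[j,j+1]}G^2$ has finite mean. Hence $G(\xi)=o(|\xi|)$ at infinity, almost surely.

Put

$$e_i=y_i-G(\xi_0),\qquad\bar e=\frac1n\sum_ie_i,\qquad\hat\mu=\frac1n\sum_ie_ix_i,\qquad\zeta(x)=\langle\hat\mu,x\rangle.$$

The kernels $\Theta_2$ and $\Theta_3$ are affine in $\langle x,x'\rangle$, so one Euler step of (3) gives

$$\xi(x)=\xi_0+\dot\Phi_1G'(\xi_0)\,\big(\bar e+\zeta(x)\big),\qquad f_1=G(\xi)+\bar e\,A_1(\xi)+\zeta\,A_2(\xi).$$

Here $A_1,A_2$ are bounded continuous functions determined by $\xi_0$. Also $|\bar e|\le C$, $\|\mu\|\le1$ and $\mathbb E\|\hat\mu-\mu\|^2\le Cd/n$.

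Fix $\eta\in(0,1)$ and suppose that $\|\hat\mu-\mu\|\le\eta$. Then $\|y-\psi(\zeta)\|_{L^2(x)}\le\Lambda\eta$. Khintchine's inequality gives $\|1+\xi^2\|_{L^2(x)}\le C$, and hence $\|y-f_1\|_{L^2(x)}\le C$.

*Approximation.* Let $\mathcal B$ be the space of continuous functions on $\mathbb R$ that are $o(\xi^2)$ at infinity, with norm $\sup|\Psi(\xi)|/(1+\xi^2)$. Since $\zeta$ is an affine function of $\xi$, we can write $\psi(\zeta)-f_1=\Psi(\xi)$. As $\psi$ and $\bar e$ vary, $\Psi$ stays in a compact subset of $\mathcal B$, by Arzelà–Ascoli.

The second phase is kernel gradient flow with kernel $\Phi_2+1$. Its RKHS $\mathcal H$ contains the functions $\xi\mapsto\mathbb E[\alpha(b,u)\varphi(b+u\xi)]$ for all $\alpha\in L^2$, where $b,u$ are independent nondegenerate Gaussians.

The space $\mathcal H$ is dense in $\mathcal B$ by Cybenko's argument [17]. Indeed, a finite signed measure $\nu$ that annihilates $\mathcal H$ satisfies $\int\varphi(u(\xi-t))\,d\nu(\xi)=0$ for all $u,t$. Letting $u\to\infty$ shows that $\nu((t,\infty))$ is constant in $t$ away from atoms, so $\nu=0$.

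By compactness there is $a^*\in\mathcal H$ with

$$\|a^*\|_{\mathcal H}\le C_\eta,\qquad\|y-f_1-a^*(\xi)\|_{L^2(x)}\le C\eta.$$

*The second phase.* Let $a_t,\hat a_t\in\mathcal H$ be the population and empirical flows for the target $y-f_1$, started at $0$. By convexity,

$$\|y-f_1-a_T(\xi)\|_{L^2(x)}^2\le C^2\eta^2+C_\eta^2/T.$$

The two flows are $\dot a=m-\mathsf Ka$ and $\dot{\hat a}=\hat m-\hat{\mathsf K}\hat a$, where $\hat m$ and $\hat{\mathsf K}\ge0$ are sample means with expectations $m$ and $\mathsf K$. The kernel is bounded, so

$$\mathbb E\|\hat m-m\|+\mathbb E\|\hat{\mathsf K}-\mathsf K\|\le C/\sqrt n,\qquad\|a_t\|_{\mathcal H}\le Ct.$$

Since $e^{-t\hat{\mathsf K}}$ is a contraction, $\mathbb E\|\hat a_T-a_T\|_{\mathcal H}\le C(T+T^2)/\sqrt n$. This also bounds the difference in $L^2(x)$, up to a constant.

All constants are almost surely finite functions of $(\xi_0,G)$, and none depends on $d$. Choosing first $\eta$ small, then $T$ large and then $A$ large proves part 1. ∎

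### 9.2. Diverging stable rank

Let $\theta_1$ be the parameters after the first step, let $x_i'$ be the fresh inputs, and let $\nabla_L$ be the gradient in the output layer. The total displacement is

$$\vartheta=\sum_ic_i\nabla f_{\theta_0}(x_i)+\sum_ic_i'\nabla_Lf_{\theta_1}(x_i').$$

The $c_i$ are the initial residuals divided by $n$, so they are $O_{\mathbb P}(1)$. By Theorem 3.1 the same holds for $f_{\theta_1}$. It then holds for the $c_i'$, because the loss decreases in the second phase.

Theorem 3.1 now gives $\hat f=f_{\theta_0}+\langle\nabla f_{\theta_0},\vartheta\rangle+o_{\mathbb P}(1)$ on the cube. It also allows us to replace $\nabla_Lf_{\theta_1}$ by $\nabla_Lf_{\theta_0}$ in $\vartheta$. So $\hat f$ is within $o_{\mathbb P}(1)$ of a linear space $E$ of dimension at most $2n+1$. This space depends on $\theta_0$ and the inputs, but not on $J$.

Let $E_k$ be the projection of $E$ onto the span of the orthonormal monomials $x^J=\prod_{j\in J}x_j$ with $|J|=k$. The projection of $y_J$ onto this span is $2^{-k}x^J$. Therefore

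$$\sum_{|J|=k}\operatorname{dist}(y_J,E)^2\ge4^{-k}\sum_{|J|=k}\operatorname{dist}(x^J,E_k)^2\ge4^{-k}\left(\binom dk-2n-1\right).$$

These distances are at most $1$, so the $o_{\mathbb P}(1)$ error costs only $o(1)$ in expectation. Averaging over $J$ proves part 2. ∎
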